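# One-Step Load-Spillage Control Is Globally Optimal in Many-User Lattice Uplinks with Strong Shadowing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The load-spillage algorithms of Hande, Rangan, Chiang and Wu solve the convex formulations of uplink utility maximization. With base station assignment, beamforming or opportunistic scheduling, the problem is non-convex. We solve the joint problem for lattice networks with many mobiles per cell and independent log-normal shadowing above a finite threshold. The model has large-system linear receivers, a peak rate, time-invariant interference levels under a rise-over-thermal limit, and no transmit power limit. The global optimum equals the value of a problem with a single budget constraint. It is approached arbitrarily closely by rules in which each mobile uses only its own gains, without iteration. The threshold depends neither on the number of cells nor on the utility, which need not be concave.**

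**The proof shows that shadowing makes the total spillage cost almost insensitive to the interference level of each base station. We do not evaluate the threshold numerically. For matched filters with hard handoff, no fast fading and utilities concave in log SIR, we give an explicit optimality condition valid at any shadowing strength. For irregular but homogeneous layouts, we prove asymptotic optimality as the shadowing grows.**

## I. Introduction

Uplink power control with fixed Signal-to-Interference Ratio (SIR) targets has been well understood since the 1990s. The Foschini-Miljanic iteration [2] meets any feasible targets, and it extends to joint base station (BS) assignment [3], [4]. In a data network the SIRs must also be chosen. Hande, Rangan, Chiang and Wu [1] showed how to choose them optimally and distributively: each BS announces a *load*, and each mobile station (MS) weighs its utility against its *spillage*, the load-weighted interference it causes.

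That solution needs fixed serving BSs, fixed receivers, and utilities concave in log SIR. The conclusion of [1] names non-convexity as the remaining obstacle, particularly when power control is combined with beamforming, BS assignment and opportunistic scheduling.

Later work has followed two lines. The first treats arbitrary gains. Max-min SIR with BS assignment and receive beamforming is solvable in polynomial time [5], and special cases of sum-rate maximization are convex [6]. Sum-rate problems are NP-hard in general, however, with or without BS assignment [7], [8]. One therefore uses local methods [8], [9] or global search [10]. The second line treats random networks, and tunes parametric rules such as fractional power control with biased association [11]. It is supported by the theorem of Błaszczyszyn, Karray and Keeler [12] that, under strong shadowing, the gains seen by one MS resemble those of a Poisson network. To our knowledge, neither line identifies the optimum over all joint designs for a general utility.

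This paper identifies that optimum under the propagation law simulated in [1], power-law path loss with log-normal shadowing, when the shadowing is strong. Once the interference levels of the BSs are fixed, the MSs decouple. The difficulty lies in choosing the levels, because lowering one of them makes that BS more attractive and moves the cell boundaries. We show that under strong shadowing the resulting gains and losses in spillage nearly cancel, for every BS and every configuration of the other levels. The loss of capacity at that BS does not cancel, so all levels should be at their limit.

Our results, for the model of Section II, are the following.

- *A certificate of global optimality.* Above a shadowing threshold, a load-spillage equilibrium with nearly equal loads and all BSs at the rise-over-thermal (ROT) limit is globally optimal. The layout need only have density bounded above and below (Theorem 1).
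- *Exact solution of lattice networks.* Above the same threshold, the many-user problem reduces to a single budget constraint, for every utility at once (Theorem 2). With $K$ MSs per cell, central control gains at most $O(\sqrt{\log K/K})$ per MS over this value in expectation, whatever the number of cells (Theorem 3).
- *An explicit condition.* For lattice networks with matched filters, hard handoff, no fast fading and utilities concave in log SIR, optimality holds at any shadowing strength if the ROT limit is below a bound determined by other-cell interference (Theorem 4).
- *A universal limit.* For homogeneous layouts and traffic, the optimum tends to a value independent of the layout as the shadowing grows (Theorem 5).

Two ideas come from earlier work. Summing the normalized BS constraints is in the spirit of Hanly's macrodiversity capacity bound [13]. The invariance of power-law Poisson gains under independent multiplicative perturbations is classical; see [12]. The new ingredient is a quantitative invariance, BS by BS and at finite shadowing, under perturbations chosen by an optimizer.

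Section II states the problem, and Section III develops the upper bound. Sections IV and V treat lattice and irregular networks. Section VI lists what remains open. The longer proofs are in the Appendices.

## II. The Joint Optimization Problem

### A. System Setup

BSs are located at points $x_k$, $k\in\mathcal K$, of the plane. We use wrap-around: the network is periodic under a lattice $\Lambda$, and a period cell $\Omega$ contains a set $\mathcal K_0$ of $N$ BSs. The number $N$ is arbitrary. The MSs have a periodic density $\rho$, normalized by $\int_\Omega\rho=N$.

For some constant $c_0\ge1$, we assume that $\rho\le c_0$, and that every disc of radius $r$ contains at most $c_0r^2$ BSs if $r\ge1$ and at least $r^2/c_0$ BSs if $r\ge c_0$. In a *lattice network*, the BSs themselves form a lattice, and $\rho$ is periodic under it. The hexagonal network with uniform traffic is an example.

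For an MS at $x$, let $d_k=\max(1,|x-x_k|)$. Its path gain to BS $k$ is

$$h_k=d_k^{-a}\exp(\sigma\xi_k-\sigma^2/a),\tag{1}$$

where $a>2$ and the $\xi_k$ are independent standard normal variables. The factor $e^{-\sigma^2/a}$ only fixes the unit of transmit power. Put $\delta=2/a<1$.

In each slot, $h_k$ is multiplied by a fast fading factor $F_k>0$. The $F_k$ are i.i.d. with mean one and independent of the shadowing. The case $F_k\equiv1$ is allowed. Products and quotients of sequences are taken component-wise.

### B. Receivers

Let there be $K$ MSs per BS and $n$ receive dimensions (antennas or chips) per BS, and put $\beta=K/n$. We adopt the large-system model of Tse and Hanly [14], with unit noise. An MS received with power $P$ has SIR $P/q$, where the *interference level* $q$ of the BS solves

$$\frac1n\sum_i\varphi(P_i/q)=1-\frac1q.\tag{2}$$

For MMSE beamforming or linear MMSE multi-user detection, $\varphi(u)=u/(1+u)$. For matched filters, $\varphi(u)=u$ and $q$ is the ROT. The latter is the many-user form of the non-orthogonal uplink in [1]. We allow any nondecreasing 1-Lipschitz $\varphi$ with $\varphi(0)=0$, and impose the ROT limit $q\le\kappa$, where $\kappa>1$.

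An MS may be served by up to $m$ BSs, whose SIRs add. Thus $m=1$ is hard handoff and $m>1$ is soft handoff.

### C. Designs and Utilities

A *design* consists of periodic levels $q_k\in[1,\kappa]$, constant in time, and a periodic measurable policy. In each slot, the policy gives each MS a power $p\ge0$ and a serving set. These may depend on its position, gains and fading, and may be randomized across MSs and slots. The SIR is

$$\gamma=p\sum_{k\text{ serving}}h_kF_k/q_k .$$

The rate $R$ of an MS is the mean of $f(\gamma)$ over slots. The function $f\ge0$ is nondecreasing, and constant beyond a peak SIR $\bar\gamma$. The utility $U$ is measurable and bounded above, with $U(f(\gamma))>-\infty$ for $\gamma>0$. No concavity is assumed. In the many-user limit, the problem is

$$\begin{aligned}\text{maximize}\quad&\frac1N\int_\Omega\rho\,\mathbb E\,U(R)\,dx\\ \text{subject to}\quad&\beta\int_{\mathbb R^2}\rho\,\mathbb E\,\varphi(ph_kF_k/q_k)\,dx\le1-\frac1{q_k},\quad k\in\mathcal K_0 .\end{aligned}\tag{3}$$

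The constraint says that the actual level at BS $k$ is at most $q_k$. Let $\mathrm{OPT}$ denote the supremum. Throughout, $C$ and $c$ are positive constants that depend only on $a,\kappa,\beta,\bar\gamma,c_0$ and the fading law.

Symmetry alone does not solve a problem of this kind. Take two BSs with matched filters, $m=1$, log-SIR utility, and three equal groups of MSs. The first is heard only by BS 1, the second only by BS 2, and the third equally by both. In suitable units, the constraints are $P_1+P_3\le q_1-1$ and $P_2+P_3\le q_2-1$. If $q_1=q_2$, the product of the three SIRs is at most $\max_{0\le u\le1}u(1-u)^2=4/27$. If $(q_1,q_2)=(\sqrt\kappa,\kappa)$, the SIRs can approach $(1/2,1,1/2)$ as $\kappa\to\infty$, with product $1/4$.

## III. A Load-Spillage Bound Without Convexity

### A. The Problem of One Mobile

For a nonzero summable sequence $\mathbf v\succeq0$, let $T(\mathbf v)$ be the sum of its $m$ largest entries, and put

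$$\hat{\mathbf v}=\mathbf v/T(\mathbf v),\qquad S(\mathbf v)=\|\hat{\mathbf v}\|_1\ge1 .$$

With $\mathbf v=\mathbf h\mathbf F/\mathbf q$, the least power that yields SIR $\gamma$ is $\gamma/T(\mathbf v)$. It contributes $\varphi(\gamma\hat v_k)$ to the constraint of BS $k$.

A *schedule* is a function $\gamma\in[0,\bar\gamma]$ of $\mathbf F$ and an auxiliary uniform variable. We write $\mathbb E_F$ for the mean over both. For periodic *loads* $\lambda_k\ge0$, define

$$L(\mathbf g,\boldsymbol\lambda)=\sup_{\text{schedules}}\Big\{U\big(\mathbb E_Ff(\gamma)\big)-\mathbb E_F\sum_k\lambda_k\varphi(\gamma\hat v_k)\Big\},\qquad\mathbf v=\mathbf g\mathbf F.\tag{4}$$

The function $L$ is unchanged when $\mathbf g$ is multiplied by a positive scalar, or when $\mathbf g$ and $\boldsymbol\lambda$ are permuted together. Wherever we use it, $\mathbb ES<\infty$. The supremum may then be restricted to a fixed countable family of schedules, because the pairs (schedule, finite utility) form a separable subset of $L^1\times\mathbb R$. This settles measurability.

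For matched filters with $m=1$ and no fading, the cost in (4) is $\gamma q_jr$. Here $j$ is the serving BS, and $r=\sum_k(\lambda_k/q_k)h_k/h_j$ is the spillage of [1] for the BS-load factors $\lambda_k/q_k$. The first-order condition for (4) is then the fixed-point condition of [1].

Define

$$\mathcal D(\mathbf q,\boldsymbol\lambda)=\frac1N\int_\Omega\rho\,\mathbb EL(\mathbf h/\mathbf q,\boldsymbol\lambda)\,dx+\frac1{\beta N}\sum_{k\in\mathcal K_0}\lambda_k\Big(1-\frac1{q_k}\Big).\tag{5}$$

*Lemma 1:* A feasible design with levels $\mathbf q$ has utility at most $\mathcal D(\mathbf q,\boldsymbol\lambda)$.

*Proof:* Replace each SIR by $\min(\gamma,\bar\gamma)$ and attain it with least power. This preserves the rates and feasibility. Add to the objective the slack of each constraint, multiplied by $\lambda_k/(\beta N)$. By periodicity,

$$\sum_{k\in\mathcal K_0}\int_{\mathbb R^2}=\int_\Omega\ \sum_{k\in\mathcal K}.\tag{6}$$

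The terms belonging to each MS are then at most $L(\mathbf h/\mathbf q,\boldsymbol\lambda)$. ■

### B. Optimality of the Full ROT Level

The next lemma, proved in Appendix B, is the main estimate. The constant $\sigma_1$ is fixed in Appendix A.

*Lemma 2:* Let $\sigma\ge\sigma_1$, $\mu\ge0$, $0\le\varepsilon\le1$, and $|\lambda_k-\mu|\le\varepsilon\mu$ for all $k$. Then, for all levels $\mathbf q$,

$$\Big|\int_\Omega\rho\,\mathbb E\big[L(\mathbf h/\mathbf q,\boldsymbol\lambda)-L(\mathbf h,\boldsymbol\lambda)\big]dx\Big|\le C\mu\Big(\varepsilon+\frac1\sigma\Big)\sum_{k\in\mathcal K_0}\log\frac\kappa{q_k}.$$

*Theorem 1:* There are $\sigma_0<\infty$ and $\varepsilon_0>0$, depending only on $a,\kappa,\beta,\bar\gamma,c_0$ and the fading law, with the following property. If $\sigma\ge\sigma_0$, $\mu\ge0$ and $|\lambda_k-\mu|\le\varepsilon_0\mu$ for all $k$, then every feasible design has utility at most

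$$\mathcal D(\mathbf q,\boldsymbol\lambda)\le\mathcal D(\kappa\mathbf 1,\boldsymbol\lambda)-\frac{\mu}{4\beta\kappa N}\sum_{k\in\mathcal K_0}\log\frac\kappa{q_k}.\tag{7}$$

In particular, a design is globally optimal if $\mathbf q=\kappa\mathbf 1$, all constraints are tight, and every MS uses least power and a maximizer of (4) for such loads.

*Proof:* Put $z_k=\log(\kappa/q_k)$ and take $\varepsilon_0\le1/2$. Lowering the levels from $\kappa\mathbf 1$ to $\mathbf q$ decreases the second term of (5) by

$$\frac1{\beta\kappa N}\sum_{k\in\mathcal K_0}\lambda_k(e^{z_k}-1)\ge\frac\mu{2\beta\kappa N}\sum_{k\in\mathcal K_0}z_k .$$

Since $L(\mathbf h/\kappa,\boldsymbol\lambda)=L(\mathbf h,\boldsymbol\lambda)$, Lemma 2 shows that the first term increases by at most $C\mu(\varepsilon_0+1/\sigma_0)\sum z_k/N$. Choose $\varepsilon_0$ and $\sigma_0\ge\sigma_1$ so that $C(\varepsilon_0+1/\sigma_0)\le1/(4\beta\kappa)$. With Lemma 1, this proves (7). For the design in the last assertion, Lemma 1 holds with equality. ■

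## IV. Optimal SIR Assignment in Lattice Networks

### A. A One-Step Algorithm

Rank the path gains of an MS as $h_{(1)}\ge h_{(2)}\ge\cdots$. Its *profile* is the sequence $\theta_j=h_{(j)}/h_{(1)}$. A *local rule* selects one of countably many schedules, with probabilities that depend only on the profile. The fading factors are here indexed by rank.

The *mean spillage* of a rule is $\mathbb E\sum_j\varphi(\gamma\hat v_j)$, where $\mathbf v=\boldsymbol\theta\mathbf F$. In this section, $\mathbb E$ also averages over the position of the MS, with density $\rho/N$ on $\Omega$. Define

$$V(b)=\sup\{\mathbb E\,U(R):\text{local rules with mean spillage}\le b\}.\tag{8}$$

The budget of interest is $b=(1-1/\kappa)/\beta$.

The function $V$ is finite on $(0,\infty)$, since a small constant SIR meets any positive budget. It is nondecreasing, and it is concave because rules can be mixed. Let $\mu\ge0$ be a supergradient at $b$. Then $V(b)-\mu b$ is the supremum, over all local rules, of utility minus $\mu$ times mean spillage. Optimizing separately for each profile gives

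$$V(b)=\mu b+\mathbb EL(\mathbf h,\mu\mathbf 1)=\mathcal D(\kappa\mathbf 1,\mu\mathbf 1).\tag{9}$$

*Algorithm 1*—**One-Step Assignment:**

Initialize: a local rule with mean spillage at most $b$.

1. Each MS measures its own gains and selects its schedule by the rule.
2. In each slot, it is served by the $m$ BSs with the largest $h_kF_k$.
3. It transmits with power $p=\kappa\gamma/T(\mathbf h\mathbf F)$.

*Theorem 2:* In a lattice network with $\sigma\ge\sigma_0$,

$$\mathrm{OPT}=V(b)$$

for every $N$, $m$, $\varphi$, $f$ and $U$. Algorithm 1 is feasible with $\mathbf q=\kappa\mathbf 1$, and its distance from the global optimum equals the distance of its rule from the supremum in (8). If $\mu>0$, every optimal design has $\mathbf q=\kappa\mathbf 1$.

*Proof:* Theorem 1 with $\boldsymbol\lambda=\mu\mathbf 1$, together with (9), gives $\mathrm{OPT}\le V(b)$.

A local rule commutes with translations of the BS lattice, so the left side of the constraint in (3) is the same for all $k$. By (6), it equals $\beta$ times the mean spillage, which is at most $1-1/\kappa$. Hence Algorithm 1 is feasible, and $\mathrm{OPT}\ge V(b)$. The last assertion follows from (7). ■

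Because one threshold serves all utilities, the theorem also determines which distributions of rates the network can offer.

*Corollary 1:* Under the assumptions of Theorem 2, the rate distribution of every feasible design is a weak limit of rate distributions produced by Algorithm 1.

*Proof:* The distributions produced by Algorithm 1 form a convex set of probability measures on $[0,f(\bar\gamma)]$. A distribution outside its weak closure is strictly separated from it by a continuous function $U$. This contradicts Theorem 2 for that $U$. ■

*Remarks:*

1. A rule that maximizes (4) for a common load $\mu$, and spends the budget exactly, attains (8). The BSs exchange no messages.
2. Take matched filters, $m=1$, no fading, $f(\gamma)=\min(\gamma,\bar\gamma)$, and the $\alpha$-fair utility $U'(R)=R^{-\alpha}$ with $\alpha>0$. The cost in (4) is $\mu\gamma S$, where $S=\sum_kh_k/h_{(1)}$. The optimal SIR is therefore
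$$\gamma^*=\frac{b\,S^{-1/\alpha}}{\mathbb E\,S^{1-1/\alpha}},\tag{10}$$
provided that this never exceeds $\bar\gamma$.
3. For proportional fairness ($\alpha=1$), (10) gives $p=(\kappa-1)/(\beta\sum_kh_k)$. Transmit power is inversely proportional to the total received pilot power. This is the classical open-loop rule of CDMA [15]. Under the stated assumptions, no joint choice of powers and serving BSs improves on it.

### B. Finite Populations

Now draw $M=KN$ MSs independently from the density $\rho/N$ on $\Omega$, with independent shadowing and fading. A central controller sees all the gains. It chooses the levels, and its decisions in each slot may depend on the fading of every MS. The constraint for $k\in\mathcal K_0$ is

$$\frac\beta K\sum_{i=1}^M\ \sum_{l\equiv k\ (\mathrm{mod}\ \Lambda)}\mathbb E_F\,\varphi(p_ih_{li}F_{li}/q_k)\le1-\frac1{q_k}.\tag{11}$$

Let $\mathrm{OPT}_K$ be the supremum of the average utility. The following theorem is proved in Appendix C.

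*Theorem 3:* In a lattice network with $\sigma\ge\sigma_0$ and $K\ge2$, there is a random variable $\Delta\ge0$ such that

$$\mathrm{OPT}_K\le V(b)+\Delta,\qquad\mathbb E\Delta\le C\mu\sqrt{\frac{\log K}K}.$$

Algorithm 1 with mean spillage at most $b-\varepsilon$ violates any given constraint (11) with probability at most $C/(\varepsilon^2K)$. For each $N$, $\mathrm{OPT}_K\to V(b)$ in probability as $K\to\infty$.

### C. An Explicit Condition for Arbitrary Shadowing

Suppose that BS assignment is the only freedom added to the setting of [1]. The threshold $\sigma_0$ can then be replaced by a condition on a statistic of the profile.

*Theorem 4:* Consider a lattice network with any $\sigma>0$, matched filters, $m=1$ and no fast fading. Let $f$ be concave, $U$ nondecreasing, and $U(f(e^u))$ concave in $u$. Suppose that, for some $\mu>0$, the SIR $\gamma^*(S)>0$ maximizes $U(f(\gamma))-\mu\gamma S$ over $[0,\bar\gamma]$, and that $\mathbb E[\gamma^*S]=b$. Put

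$$\chi=\sup_{0<r\le1}\ \frac rb\,\mathbb E\big[\gamma^*S\cdot\#\{j\ge2:\theta_j>r\}\big].$$

If $(\kappa-1)\chi\le1$, then assigning the SIRs $\gamma^*$ as in Algorithm 1 is globally optimal for (3).

*Proof:* Here $\mathbb ES<\infty$, since $S\le\sum_kh_k/h_l$ for the nearest BS $l$. By Jensen's inequality, constant schedules suffice in (4). Hence $L(\mathbf g,\mu\mathbf 1)=\Psi(\log S(\mathbf g))$, where

$$\Psi(s)=\sup_{u\le\log\bar\gamma}\{U(f(e^u))-\mu e^{u+s}\}.$$

The expression in braces is jointly concave, so $\Psi$ is concave. At $s=\log S(\mathbf h)$, it is touched from below by the smooth function obtained by fixing $u=\log\gamma^*$. Its slope there is therefore $-W$, where $W=\mu\gamma^*S$.

Put $z_k=\log(\kappa/q_k)\ge0$, and let $z_{(j)}$ be its value at the BS of rank $j$. By concavity of the logarithm,

$$\begin{aligned}\log\frac{S(\mathbf he^{\mathbf z})}{S(\mathbf h)}&\ge\sum_j\frac{\theta_j}Sz_{(j)}-\max_j\big(z_{(j)}+\log\theta_j\big)\\&\ge\sum_j\frac{\theta_j}Sz_{(j)}-z_{(1)}-\sum_{j\ge2}\big(z_{(j)}+\log\theta_j\big)^+ .\end{aligned}$$

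By translation invariance, the class modulo $\Lambda$ of the BS of rank $j$ is uniform and independent of the profile. After multiplication by $W$, the first two terms on the last line therefore cancel in the mean. Since $(z+\log\theta)^+=\int_0^z\mathbf 1\{\theta>e^{-s}\}ds$, we obtain

$$\mathbb E\big[L(\mathbf h/\mathbf q,\mu\mathbf 1)-L(\mathbf h,\mu\mathbf 1)\big]\le\frac{\mu b\chi}N\sum_{k\in\mathcal K_0}(e^{z_k}-1).$$

The second term of (5) decreases by $\frac{\mu b}{(\kappa-1)N}\sum_{k\in\mathcal K_0}(e^{z_k}-1)$, which is at least as much. Thus $\mathcal D(\mathbf q,\mu\mathbf 1)\le\mathcal D(\kappa\mathbf 1,\mu\mathbf 1)$. The proposed design is feasible, as in Theorem 2, and has utility $\mathcal D(\kappa\mathbf 1,\mu\mathbf 1)$. Lemma 1 completes the proof. ■

For the proportionally fair rule of Remark 3, $\gamma^*S=b$. Then $\chi\le\mathbb ES-1$, which is the usual other-cell interference factor [15].

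## V. Irregular Networks

Let $\tau_1<\tau_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Define $V_\infty$ by (8), with the *Poisson profile* $\theta_j=(\tau_1/\tau_j)^{a/2}$. The following theorem is proved in Appendix D.

*Theorem 5:* Consider a sequence of networks with $\sigma\to\infty$. The layout, $\rho$ and $N$ may vary, while the other data, including $c_0$, are fixed. Suppose that, for some $\nu>0$, the number of BSs and the integral of $\rho$ over a disc of radius $r$ are both $(\pi\nu+o(1))r^2$ as $r\to\infty$, uniformly over centers and networks. Then

$$\mathrm{OPT}\to V_\infty\big((1-1/\kappa)/\beta\big).$$

For each $\varepsilon>0$, there is one local rule, independent of the layout, for which Algorithm 1 is eventually feasible and within $\varepsilon$ of optimal.

The limit can be computed. Given $\tau_1$, the ratios $\theta_j$, $j\ge2$, form a Poisson process on $(0,1)$ with intensity $\tau_1\delta\theta^{-1-\delta}$. For $m=1$ and no fading, this gives

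$$\mathbb Ee^{-sS}=\frac{e^{-s}}{1+\delta\int_0^1(1-e^{-s\theta})\theta^{-1-\delta}d\theta},$$

which determines the law of the optimal SIR (10).

It also gives $\mathbb E\#\{j\ge2:\theta_j>r\}=r^{-\delta}-1$. For proportional fairness and $a=4$, the statistic of Theorem 4, evaluated on this profile, is $\sup_r(\sqrt r-r)=1/4$. That value corresponds to $\kappa\le5$, or about 7 dB. This indicates the scale of the condition only; we have not evaluated $\chi$ at finite $\sigma$.

## VI. Conclusion

In many-user lattice uplinks with sufficiently strong shadowing, the joint problem (3) reduces to one budget constraint and one load. This covers power control, BS assignment, soft handoff, linear beamforming and opportunistic scheduling, with arbitrary utilities. Spillage, introduced in [1] to decentralize a convex problem, also certifies global optimality in this non-convex one.

Three limitations remain. First, we do not know whether the 8.9 dB shadowing simulated in [1] exceeds $\sigma_0$, and our model omits its sector antennas. Second, transmit power limits destroy the scale invariance on which Lemma 2 rests. Third, the interference levels are constant in time. Time sharing between designs cannot improve the sum rate, but it may improve other utilities, and its optimal form is open.

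## Appendix A: Basic Estimates

Let $\psi$ be the standard normal density, and put

$$t_k=\frac a\sigma\log d_k-\frac{\delta\sigma}2,\qquad w_k(y)=\frac{\psi(t_k+y/\sigma)}{\sigma d_k^2},\qquad w_k=w_k(0).$$

The density of $\log h_k$ is $\sigma^{-1}\psi(t_k+y/\sigma+\delta\sigma)$. Expanding the square shows that it equals

$$\omega_k(y)=w_k(y)e^{-\delta y}.\tag{12}$$

For a function of $d_k$, let $\langle\cdot\rangle$ denote either its sum over $k$ at fixed $x$, or its integral against $\rho\,dx$ over the plane at fixed $k$. Bounds on $\langle\cdot\rangle$ are asserted for both meanings. In Appendices A and B, expectations are taken at fixed $x$.

*Lemma 3:* There is $\sigma_1\ge1$, depending only on $a$ and $c_0$, such that the following hold for $\sigma\ge\sigma_1$.

(a) $\langle e^{-(t_k+u)^2/4}/(\sigma d_k^2)\rangle\le C$ for all real $u$, and $\langle d_k^{2\delta-4}\rangle\le C$.

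(b) $\sum_kw_k(y)\ge c$ for all $y\le0$.

(c) Let $0\le z_k\le1+\log\kappa$. Form $\mathbf v$ from $\mathbf he^{\mathbf z}\mathbf F$ by deleting at most one entry and appending at most one entry of arbitrary size. Then $B(\mathbf v)=S(\mathbf v)(1+1/T(\mathbf v))$ satisfies $\mathbb EB^4\le C$.

*Proof:* (a) Each shell $e^j\le d_k<e^{j+1}$, $j\ge0$, contributes at most $C$ to $\langle d_k^{-2}\rangle$. The shells correspond to consecutive intervals of $t_k$ of length $a/\sigma$. The suprema of $e^{-(t+u)^2/4}$ over these intervals sum to at most $C\sigma$, which gives the first bound. The second is a geometric series, since $\delta<1$.

(b) Put $A=\sqrt2c_0$. For $r\ge c_0$, the annulus $r<d_k\le Ar$ contains at least $c_0r^2$ BSs, so it contributes at least $1/(2c_0)$ to $\sum d_k^{-2}$. The region $0\le t_k+y/\sigma\le1$ is an annulus of logarithmic width $\sigma/a$ and inner radius at least $e^{\sigma^2/a^2}$. For large $\sigma$, it contains at least $c\sigma$ disjoint annuli of the former kind. On these, $w_k(y)\ge\psi(1)/(\sigma d_k^2)$.

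(c) Since $v_k\le T$, we have $v_k/T\le(1+1/T)\min(1,v_k)$. Hence

$$B\le(1+1/T)^2\sum_k\min(1,v_k).$$

The appended entry adds at most one to the sum. The other terms are independent and lie in $[0,1]$. By Jensen's inequality, (12) and (a), their means total at most

$$C\int e^{-\delta y}\min(1,e^y)\,dy\le C.$$

The sum therefore has a bounded exponential moment.

For $y\ge1$, (12) and (b) give $\sum_k\mathbb P(h_k>e^{-y})\ge ce^{\delta y}$. Since $\mathbb P(F_k\ge1)>0$, independence gives $\mathbb P(T\le e^{-y})\le\exp(1-ce^{\delta y})$. Every moment of $1/T$ is thus bounded, and the Cauchy-Schwarz inequality completes the proof. ■

*Lemma 4:* With $\mathbf v=\mathbf g\mathbf F$ and $\mathbf v'=\mathbf g'\mathbf F$,

$$|L(\mathbf g,\boldsymbol\lambda)-L(\mathbf g',\boldsymbol\lambda)|\le\bar\gamma\,\|\boldsymbol\lambda\|_\infty\,\mathbb E_F\|\hat{\mathbf v}-\hat{\mathbf v}'\|_1.\tag{13}$$

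If $\mathbf v'=\mathbf v+\mathbf u$ with $\mathbf u\succeq0$, then

$$\|\hat{\mathbf v}-\hat{\mathbf v}'\|_1\le2S(\mathbf v)\,\|\mathbf u\|_1/T(\mathbf v').\tag{14}$$

If $\mathbf u$ has a single nonzero entry $u$, the right side of (14) is at most $2B(\mathbf v)\min(1,u)$.

*Proof:* The utility of a schedule does not depend on $\mathbf g$, and $\varphi$ is 1-Lipschitz. This gives (13).

Write $T=T(\mathbf v)$ and $T'=T(\mathbf v')$, so that $0\le T'-T\le\|\mathbf u\|_1$. Then

$$|\hat v_k-\hat v_k'|\le\frac{u_k}{T'}+\hat v_k\frac{T'-T}{T'}.$$

Summing over $k$ and using $S\ge1$ gives (14). For a single entry, $T'\ge\max(T,u)$, so $u/T'\le(1+1/T)\min(1,u)$. ■

## Appendix B: Proof of Lemma 2

Put $\eta=\varepsilon+1/\sigma$. Fix $x$, and define

$$G(\mathbf z)=\mathbb EL(\mathbf g,\boldsymbol\lambda),\qquad\mathbf g=\mathbf he^{\mathbf z},\qquad\mathbf z\in Z=[0,1+\log\kappa]^{\mathcal K}.$$

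We show that all partial derivatives of $G$ are, up to small errors, positive multiples of one number $J$. Scale invariance will then force $J$ to be small.

*Step 1: the partial derivatives.* Let $D_k(y)$ be the mean change in $L$ when $g_k$ is changed from $0$ to $e^y$, the other entries being random. It does not depend on $z_k$. Lemmas 3(c) and 4, with $\mathbb E\min(1,e^yF_k)\le\min(1,e^y)$, give

$$|D_k(y)|\le C\mu\min(1,e^y).\tag{15}$$

Up to a term independent of $z_k$, $G$ equals $\int\omega_k(y-z_k)D_k(y)dy$. Hence

$$\partial_kG=-\int\omega_k'(u)D_k(u+z_k)\,du.\tag{16}$$

By (12), $-\omega_k'(u)=e^{-\delta u}\big(\delta w_k+e_k(u)\big)$, where

$$e_k(u)=\frac{\delta\big[\psi(t_k+u/\sigma)-\psi(t_k)\big]-\psi'(t_k+u/\sigma)/\sigma}{\sigma d_k^2}.$$

Write the difference in brackets as an integral of $\psi'$. Since $|\psi'(t)|\le Ce^{-t^2/4}$, Lemma 3(a) gives

$$\langle|e_k(u)|\rangle\le C(1+|u|)/\sigma.\tag{17}$$

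*Step 2: comparison with a test BS.* Introduce an extra BS, with index $0$, load $\mu$ and independent fading. While its gain is zero, it does not affect $L$. Let $D_0(y)$ be the mean change in $L$ when its gain is raised to $e^y$, all other BSs being present. Then $D_0$ also satisfies (15).

We pass from $D_k$ to $D_0$ in two moves.

First, transfer the gain $e^y$ from index $k$ to index $0$, leaving $g_k=0$. By permutation invariance, this only changes the load on that entry from $\lambda_k$ to $\mu$. The spillage into that entry is at most $\bar\gamma\min(1,e^yF_0/T)$, where $T$ is computed from the other entries. The mean change is therefore at most $C\varepsilon\mu\min(1,e^y)$.

Second, restore the random gain $g_k$ in both terms of the difference. By Lemmas 3(c) and 4, each term changes in the mean by at most

$$C\mu\,\mathbb E\min(1,h_k)\le C\mu\,d_k^{-2},$$

where we used (12) and $w_k(y)\le d_k^{-2}$. The difference is also at most $C\mu e^y$ in absolute value, both before and after this move. Altogether,

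$$|D_k(y)-D_0(y)|\le C\mu\big[\varepsilon\min(1,e^y)+\min(d_k^{-2},e^y)\big].\tag{18}$$

Put $J(\mathbf z)=\int e^{-\delta y}D_0(y)dy$, so that $|J|\le C\mu$. Note that $\int e^{-\delta y}\min(d_k^{-2},e^y)dy=Cd_k^{2\delta-2}$ and $w_k\le1/(\sigma d_k^2)$. Equations (15), (16) and (18) now give

$$\big|\partial_kG(\mathbf z)-\delta w_ke^{\delta z_k}J(\mathbf z)\big|\le\mu\zeta_k,\tag{19}$$

where

$$\zeta_k=C\Big[\int|e_k(u)|e^{-\delta u}\min(1,e^u)\,du+\varepsilon w_k+\frac{d_k^{2\delta-4}}\sigma\Big].$$

The quantity $\zeta_k$ is a function of $d_k$ and does not depend on $\mathbf z$. By (17) and Lemma 3(a), $\langle\zeta_k\rangle\le C\eta$.

*Step 3: moving infinitely many coordinates.* Suppose that $\mathbf z$ converges coordinate-wise in $Z$. The sequence $\mathbf h\mathbf F$ is almost surely summable, so the corresponding $\hat{\mathbf v}$ converges in $\ell^1$. Its norm is at most $e\kappa S(\mathbf h\mathbf F)$. By (13) and dominated convergence, $G$ is continuous in the product topology. The same argument applies to $D_k(y)$, and hence, by (15) and (16), to $\partial_kG$.

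By (19), the derivatives are bounded by a summable sequence independent of $\mathbf z$. Consequently, for $\mathbf z,\mathbf z'\in Z$,

$$G(\mathbf z')-G(\mathbf z)=\int_0^1\sum_k(z_k'-z_k)\,\partial_kG\big(\mathbf z+s(\mathbf z'-\mathbf z)\big)\,ds.\tag{20}$$

Indeed, this holds when finitely many coordinates differ, and it passes to the limit.

*Step 4: scale invariance.* Let $0\le z_k\le\log\kappa$ for all $k$. Then $G(\mathbf z+s\mathbf 1)=G(\mathbf z)$ for $0\le s\le1$. By (20) and continuity, $\sum_k\partial_kG(\mathbf z)=0$. Summing (19) over $k$ and using Lemma 3(b), we find

$$|J(\mathbf z)|\le\frac{\mu\sum_k\zeta_k}{\delta\sum_kw_k}\le C\mu\eta .$$

Substitution in (19) gives $|\partial_kG|\le\mu(\zeta_k+C\eta w_k)$. By (20),

$$|G(\mathbf z)-G(\mathbf 0)|\le\mu\sum_kz_k(\zeta_k+C\eta w_k).$$

Take $z_k=\log(\kappa/q_k)$, so that $G(\mathbf z)=\mathbb EL(\mathbf h/\mathbf q,\boldsymbol\lambda)$. Integrate against $\rho$ over $\Omega$ and apply (6). The bound $\langle\zeta_k+C\eta w_k\rangle\le C\eta$, read now as an integral over $x$, proves the lemma. ■

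## Appendix C: Proof of Theorem 3

For MS $i$, the fading of the other MSs acts only as auxiliary randomness. The proof of Lemma 1 therefore applies, with the first term of (5) replaced by an empirical mean. For periodic $\mathbf z$, identified with a point of $[0,\log\kappa]^N$, put

$$\ell_i(\mathbf z)=L(\mathbf h_ie^{\mathbf z},\mu\mathbf 1)-L(\mathbf h_i,\mathbf 0).$$

The subtracted term is a constant. By (7) and (9), $\mathrm{OPT}_K\le V(b)+\Delta$, where

$$\Delta=\sup_{\mathbf z}\Big|\frac1M\sum_i\ell_i(\mathbf z)-\mathbb E\ell_1(\mathbf z)\Big|.$$

Let $A_i=C\mu\,\mathbb E_FS(\mathbf h_i\mathbf F)^2$. By (4), $|\ell_i|\le A_i$. By (13), (14) and scale invariance, $\ell_i$ is $A_i$-Lipschitz in the maximum norm. Lemma 3(c) gives $\mathbb EA_i^2\le C\mu^2$.

Take a grid of mesh $1/K$, with $Q\le(CK)^N$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums [16] give

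$$\mathbb E\Delta\le\frac{2\,\mathbb EA_1}K+\frac{2\sqrt{2\log(2Q)}}M\,\mathbb E\Big(\sum_iA_i^2\Big)^{1/2}\le C\mu\sqrt{\frac{\log K}K}.$$

Under Algorithm 1, let $X_{ik}$ be the inner sum in (11). The constraint reads $K^{-1}\sum_iX_{ik}\le b$. By symmetry, its left side has mean equal to the mean spillage. Also $\sum_{k\in\mathcal K_0}X_{ik}\le\bar\gamma\,\mathbb E_FS$, so symmetry gives $\mathbb EX_{ik}^2\le C/N$. The left side thus has variance at most $C/K$, and Chebyshev's inequality gives the stated probability.

Finally, fix $N$ and $\varepsilon\in(0,b)$. Apply the law of large numbers to a rule that is nearly optimal for the budget $b-\varepsilon$. It is feasible with probability tending to one. Letting $\varepsilon\to0$ and using the continuity of $V$ proves the convergence. ■

## Appendix D: Proof of Theorem 5

*Convergence of profiles.* We need a uniform form of the Poisson limit in [12, Theorem 7], which (12) supplies. For each $y$, in both meanings and uniformly in $x$ or $k$,

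$$\langle w_k(y)\rangle\to\pi\nu\delta.\tag{21}$$

Indeed, distances below any fixed radius contribute $O(1/\sigma)$. Beyond a large radius, split the plane into annuli whose radii have ratio close to one. Homogeneity then gives Riemann sums for $(2\pi\nu/a)\int\psi=\pi\nu\delta$.

Take any sequence of positions, and possibly delete one BS from each network. The points $\log h_k$ are independent, with $\sup_k\mathbb P(\log h_k>y)\le Ce^{-\delta y}/\sigma$. Their total density is at most $Ce^{-\delta y}$ and tends to $\pi\nu\delta e^{-\delta y}$. By the Poisson limit theorem for null arrays [17], they converge on every half-line $(y,\infty)$ to a Poisson process $\Pi$ with this density. The profile of $\Pi$ is the Poisson profile.

The gains below $e^y$ have mean sum at most $Ce^{(1-\delta)y}$. Hence the ranked gains converge in law in $\ell^1$. Couple them to converge almost surely, and attach the same fading factors by rank. Then $\hat{\mathbf v}$ converges in $\ell^1$ in probability, and in mean by Lemma 3(c). Since the positions and deleted BSs were arbitrary, the limits below are uniform in them.

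*Upper bound.* Let $\mu$ be a supergradient of $V_\infty$ at $b$. By (13), and by (9) for the Poisson profile, $\mathcal D(\kappa\mathbf 1,\mu\mathbf 1)\to V_\infty(b)$. Theorem 1 gives $\limsup\mathrm{OPT}\le V_\infty(b)$.

*Lower bound.* By continuity of $V_\infty$, some rule has mean spillage $b'<b$ and utility above $V_\infty(b)-\varepsilon/2$ on the Poisson profile. We may assume that it uses finitely many schedules of finite utility, with probabilities that are continuous on $\ell^1$. To arrange this, truncate the family of schedules and approximate the probabilities in mean by continuous functions. The spillage is dominated by $\bar\gamma S$, so the strict inequalities survive. The utility of this rule in the given networks converges to its Poisson value.

It remains to check each constraint. Let $H_{k,x}(y)$ be the mean of $\varphi(\gamma\hat v_k)$ for an MS at $x$, given $\log h_k=y$. By Lemma 3(c), $H_{k,x}(y)\le C\min(1,e^y)$. The process $\Pi$ almost surely has no point at $y$. Hence $H_{k,x}(y)$ converges, uniformly in $k$ and $x$, to the mean spillage $H(y)$ into a point $y$ added to $\Pi$. By (12), (21) and dominated convergence,

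$$\int_{\mathbb R^2}\rho\int\omega_k(y)H_{k,x}(y)\,dy\,dx\ \to\ \int\pi\nu\delta e^{-\delta y}H(y)\,dy,$$

uniformly in $k$. By the Mecke formula [18], the limit is the mean total spillage into the points of $\Pi$, namely $b'$. Since $\beta b'<1-1/\kappa$, all constraints in (3) eventually hold with $\mathbf q=\kappa\mathbf 1$. ■
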